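# Beyond Randomized Response in Binary Response Models: Dimension-Free Optimality, Estimation, and Inference under Label Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) found the randomized response (RR) matrix that maximizes the trace of the Fisher information of a binary response model under label differential privacy (LabelDP). We solve the same design problem over all LabelDP mechanisms, for the whole information matrix, up to a universal constant. The information of every $\varepsilon$-LabelDP mechanism lies in an explicit family indexed by positive semidefinite matrices with bounded diagonal. For $\varepsilon\le1$, a new pure $\varepsilon$-LabelDP mechanism attains $1/44$ of any member of this family in all directions at once. This holds for every sample size $n$, dimension $d$, design, and link function. On balanced designs, the best RR matrix falls short by a factor of order $\min(n/d,\varepsilon^{-2})$. We also give a necessary and sufficient condition for full efficiency in growing dimension, show that the exact optimum is NP-hard to compute, and construct confidence intervals. The results extend to multiclass labels and to approximate, Rényi, and Gaussian privacy.

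## 1. Introduction

**Motivation.** LabelDP protects the responses in a regression whose covariates are public. Zhang et al. (2025) proposed choosing the mechanism by maximizing the trace of the Fisher information. Their main results, Theorems 4.5 and 4.7, do so over $2\times2$ RR matrices applied separately to each label. The definition of LabelDP, however, admits any randomized function of the whole label vector. We determine how much information this full class can retain.

**Literature review.** Three lines of work are relevant.

*Label-by-label mechanisms.* Holohan et al. (2017) optimized RR for a proportion. Zhao et al. (2026) carried the trace criterion over to symmetric RR under Rényi privacy. Kairouz et al. (2016) showed that one four-output mechanism dominates every $(\varepsilon,\delta)$-private mechanism on a single bit. Steinberger (2024) and Amorino & Gloter (2025) maximized Fisher information in more general locally private models. In these works each randomizer sees one record.

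*Mechanisms on the whole sample.* Smith (2011) obtained efficient private estimators in fixed dimension, and Cai et al. (2021) studied minimax rates. Instance optimality up to constants is known for simple hypotheses (Canonne et al., 2019) and one-parameter exponential families (McMillan et al., 2022). For general linear queries, Hardt & Talwar (2010) and Nikolov et al. (2013) developed geometric mechanisms with polylogarithmic approximation factors. The closest multivariate work is Nikolov & Tang (2024), who proved that correlated Gaussian noise is nearly optimal among unbiased mechanisms under concentrated and approximate privacy. Our upper bound is a Fisher information counterpart of their result. Our main contribution is to match it under *pure* privacy. To our knowledge, no earlier result does so with a loss independent of dimension and design.

*Posterior sampling and rounding.* A posterior draw with bounded likelihood ratios is private (McSherry & Talwar, 2007; Wang et al., 2015). We combine this fact with three classical tools: clipped Gaussian rounding (Rietz, 1974), the exchangeability of a planted signal and a posterior draw, known as the Nishimori identity (Zdeborová & Krzakala, 2016), and the van Trees inequality (Gill & Levit, 1995). The last usually proves impossibility results. Here it proves that a mechanism is informative.

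**Our goals and contributions.**

- We characterize the information matrices of all $\varepsilon$-LabelDP mechanisms, for $\varepsilon\le1$, within a factor of 44 in the positive semidefinite order (Theorem 4.4). This covers $T$-, $A$-, $D$-, and $E$-optimality together.
- We show that pure privacy retains a universal fraction of the information available under Rényi, Gaussian, or small-$\delta$ privacy. We also treat multiclass labels, with constants independent of the number of classes (Theorems 4.6–4.8). Zhang et al. (2025) left the Rényi, Gaussian, and multiclass cases open.
- We construct confidence intervals (Theorem 4.10), determine exactly when full efficiency is possible (Corollary 5.1), and show that some constant-factor loss is computationally unavoidable (Proposition 5.2).

**Paper organization.** Section 2 gives the background, and Section 3 constructs the mechanism. Section 4 states the theory. Section 5 compares the optimum with RR, and Section 6 discusses limitations. Proofs are in the appendix.

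## 2. Preliminaries

**LabelDP.** A mechanism $Q$ maps a label vector $y$ to a random output $Z$ with law $Q_y$ on an arbitrary measurable space. It may depend on the covariates. Two label vectors are neighbors if they differ in one coordinate.

**Definition 2.1** (Ghazi et al., 2021). Let $\varepsilon>0$ and $0\le\delta<1$. A mechanism is $(\varepsilon,\delta)$-LabelDP if $Q_y(E)\le e^\varepsilon Q_{y'}(E)+\delta$ for all neighbors $y,y'$ and all events $E$. When $\delta=0$, it is $\varepsilon$-LabelDP.

A mechanism is $\mu$-Gaussian LabelDP if each neighboring pair $(Q_y,Q_{y'})$ is a post-processing of $(N(0,1),N(\mu,1))$ (Dong et al., 2022). This implies $(2,\mu^2)$-Rényi LabelDP (Mironov, 2017), which means that $\chi^2(Q_y\|Q_{y'})\le e^{\mu^2}-1$ for all neighbors. Throughout,
$$\gamma=2\sinh(\varepsilon/2),\qquad\text{so that}\qquad \gamma^2=e^\varepsilon+e^{-\varepsilon}-2\ge\varepsilon^2 .$$

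**RR mechanism.** Symmetric RR keeps a bit with probability $e^\varepsilon/(1+e^\varepsilon)$ and flips it otherwise. The *four-output mechanism* openly discloses the bit with probability $\delta$ and otherwise applies symmetric RR.

**Lemma 2.2** (Kairouz et al., 2015; 2016). *Every $(\varepsilon,\delta)$-private mechanism on one bit is a randomized post-processing of the four-output mechanism.*

## 3. Methodology

### 3.1. Binary response models under general mechanisms

We condition on a design $X\in\mathbb R^{n\times d}$ with rows $x_i^\top$. The true labels are independent, with $Y_i\sim\mathrm{Bernoulli}(p_i)$ and $p_i=G(x_i^\top\beta)$. Put
$$v_i=p_i(1-p_i),\qquad V=\operatorname{diag}(v_i),\qquad D=\operatorname{diag}\big(G'(x_i^\top\beta)\big),\qquad F=V^{-1}DX .$$
The score is $S=F^\top(Y-p)$, and the non-private information is $\mathbb I_{\rm NP}=F^\top VF$. The law of $Z$ is a finite mixture of the $Q_y$. Its score is therefore $\mathbb E[S\mid Z]$, and its Fisher information is
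$$\mathbb I_Q=\operatorname{Cov}(\mathbb E[S\mid Z]).$$

**Definition 3.1** (Feasible region). For $g>0$, let $\mathcal C(g)$ be the set of $n\times n$ matrices $C\succeq0$ with $C_{ii}\le g^2$ for all $i$. For $C=BB^\top$, define
$$\mathbb J(C)=X^\top DB\,(I+B^\top VB)^{-1}B^\top DX=\mathbb I_{\rm NP}-F^\top(V^{-1}+C)^{-1}F. \tag{1}$$

The two expressions agree by the Woodbury identity. The second shows that $\mathbb J$ is increasing and concave in the positive semidefinite order. The first shows that
$$\mathbb J(\theta C)\succeq\theta\,\mathbb J(C)\qquad(0\le\theta\le1). \tag{2}$$
Symmetric RR, the optimum in Theorem 4.5 of Zhang et al. (2025), has information $\mathbb J(\gamma^2I)$. It is thus a single point of $\mathcal C(\gamma)$.

### 3.2. The plant-and-resample mechanism

We describe the mechanism for any finite label set with at least two elements. Fix $\beta$. Let $P_i$ be the law of $Y_i$, let $s_i(y)=\nabla_\beta\log P_i(y)$, and let $S(y)=\sum_is_i(y_i)$.

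An *encoding* $b$ is a family of vectors $b_i(y)\in\mathbb R^r$ with $\mathbb E\,b_i(Y_i)=0$. It is *admissible* if $\|b_i(y)\|+\|b_i(y')\|\le\gamma$ for all $i$ and all $y\ne y'$, where $\|\cdot\|$ is the Euclidean norm. Set
$$\Gamma=\sum_i\mathbb E[s_i(Y_i)b_i(Y_i)^\top],\qquad\Omega=\sum_i\mathbb E[b_i(Y_i)b_i(Y_i)^\top],\qquad\mathbb J(b)=\Gamma(I+\Omega)^{-1}\Gamma^\top .$$
In the binary model, $C=BB^\top\in\mathcal C(\gamma)$ gives the admissible encoding $b_i(y)=(y-p_i)B_i$, where $B_i^\top$ is row $i$ of $B$. For this encoding, $\mathbb J(\sqrt\theta\,b)=\mathbb J(\theta C)$.

Choose a number of rounds $k\ge1$ and a clipping level $L>0$, and put
$$\eta=1-e^{-\varepsilon/(2k)},\qquad\lambda=\frac1{1+\eta},\qquad t=\frac{\eta}{L\gamma}.$$
Let $\operatorname{clip}(u,a)$ be the point of $[-a,a]$ nearest to $u$. For an admissible $b$ and $\xi\in\mathbb R^r$, define
$$f_i(y,\xi)=t\operatorname{clip}\big(b_i(y)^\top\xi,\,L\|b_i(y)\|\big),\qquad\sigma_i(y,\xi)=f_i(y,\xi)-\sum_{y'}P_i(y')f_i(y',\xi).$$
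Admissibility and centering give
$$|\sigma_i(y,\xi)-\sigma_i(y',\xi)|\le\eta,\qquad|\sigma_i(y,\xi)|\le\eta<1. \tag{3}$$
Hence $P_i^\xi(y)=P_i(y)\{1+\sigma_i(y,\xi)\}$ is a probability distribution. Let
$$m(\xi)=\sum_i\sum_yP_i^\xi(y)s_i(y)$$
be the mean score under these tilted laws, and let $\phi$ be the $N(0,I_r)$ density.

**Definition 3.2** (Plant-and-resample, PR). One round has the following steps.

1. Draw $\xi\sim N(0,I_r)$ independently of the labels.
2. *Plant.* Independently for each $i$, set $\tilde Y_i=Y_i$ with probability $\lambda\{1+\sigma_i(Y_i,\xi)\}$. Otherwise draw $\tilde Y_i$ from $P_i^\xi$.
3. *Resample.* Draw $\xi'$ from the density proportional to $\phi(\xi')\prod_i\{1+\sigma_i(\tilde Y_i,\xi')\}$.
4. Output $T=m(\xi')-m(\xi)\in\mathbb R^d$. The vector $\tilde Y$ is not released.

The mechanism runs $k$ rounds with independent randomness and releases their average.

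*Remark* 3.3. Planting makes the Bayesian model in Step 3 exactly correct. Given $\tilde Y$, the vectors $\xi$ and $\xi'$ are then independent draws from the same posterior. This yields exact moment identities for $T$, without a concentration bound or a union bound over labels. It is the reason the result is free of the dimension.

## 4. Theoretical results

We first state two lemmas, one for each direction of the main theorem. The following assumption is in force throughout.

**Assumption 4.1.** The labels are independent, and each $P_i(y)$ is positive and differentiable in $\beta$. In the binary model, $G$ is differentiable with values in $(0,1)$.

**Lemma 4.2.** *In the binary model, suppose that $\mathbb E\operatorname{Var}(Y_i\mid Z,Y_{-i})\ge(v_i^{-1}+u_i)^{-1}$ for all $i$, where $0\le u_i<\infty$ and $Y_{-i}$ denotes the other labels. Then $\mathbb I_Q=\mathbb J(C)$ for some $C\succeq0$ with $C_{ii}\le u_i$.*

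**Lemma 4.3.** *Let $Q$ be the PR mechanism built at $\beta$ from an admissible encoding $b$. With expectations taken at $\beta$, put*
$$M=\mathbb E\operatorname{Cov}(m(\xi)\mid\tilde Y),\qquad\alpha=\mathbb P(|N(0,1)|\le L),\qquad\theta=\frac{\alpha t^2}{1-\eta}.$$

(i) *$Q$ is $\varepsilon$-LabelDP.*

(ii) *Each round satisfies $\mathbb ET=0$, $\mathbb E[ST^\top]=\lambda M$, and $\mathbb E[TT^\top]=2M$. Moreover, $\mathbb I_Q\succeq\frac k{k+1}\lambda^2M$.*

(iii) *$M\succeq\alpha(1-\eta)\,\mathbb J(\sqrt\theta\,b)$.*

The privacy guarantee holds for all label vectors, whether or not the model or the chosen $\beta$ is correct.

### 4.1. Optimal information for $\varepsilon$-LabelDP

Define
$$c_\varepsilon=\frac{0.314}{(2e^{\varepsilon/2}+1-e^{-\varepsilon/2})^2}.$$
This decreases in $\varepsilon$. It tends to $0.0785$ as $\varepsilon\to0$, and $c_1>0.023>1/44$.

**Theorem 4.4** ($\varepsilon$-LabelDP). *Fix any $n$, $d$, $X$, $G$, $\beta$, and $\varepsilon>0$.*

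(i) *Every $\varepsilon$-LabelDP mechanism satisfies $\mathbb I_Q=\mathbb J(C)$ for some $C\in\mathcal C(\gamma)$.*

(ii) *For every $C\in\mathcal C(\gamma)$, the PR mechanism with $k=1$ and $L=1/5$ is $\varepsilon$-LabelDP and satisfies*
$$\mathbb I_Q\succeq c_\varepsilon\,\mathbb J(C).$$

(iii) *For every $a\in(0,1)$ there are $k$, $L$, and $\theta_a>0$, depending only on $a$, such that the PR mechanism satisfies $\mathbb I_Q\succeq a\,\mathbb J(\theta_aC)$ for all $\varepsilon\le1$ and $C\in\mathcal C(\gamma)$.*

Part (iii) is what allows full efficiency in Section 5. Parts (i) and (ii) immediately give the following.

**Corollary 4.5.** *Let $\varepsilon\le1$, and let $\Phi$ be a continuous, increasing, positively homogeneous function on positive semidefinite matrices. Then*
$$\frac1{44}\max_{C\in\mathcal C(\gamma)}\Phi(\mathbb J(C))\ \le\ \sup_{Q\ \varepsilon\text{-LabelDP}}\Phi(\mathbb I_Q)\ \le\ \max_{C\in\mathcal C(\gamma)}\Phi(\mathbb J(C)).$$

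Examples of $\Phi(\mathbb I)$ are $\operatorname{tr}\mathbb I$, $1/\operatorname{tr}(\mathbb I^{-1})$, $(\det\mathbb I)^{1/d}$, and the smallest eigenvalue. For each of them, finding the best $C$ is a convex problem. For the trace, (1) and a Schur complement make it a semidefinite program.

### 4.2. Optimal information for $(\varepsilon,\delta)$-LabelDP and extensions

**Theorem 4.6** ($(\varepsilon,\delta)$-LabelDP). *Every $(\varepsilon,\delta)$-LabelDP mechanism $Q$ satisfies $\mathbb I_Q=\mathbb J(C)$ for some $C\succeq0$ with*
$$C_{ii}\le\frac{\gamma^2+\delta/v_i}{1-\delta}.$$
*With $v_{\min}=\min_iv_i$, there is consequently a pure $\varepsilon$-LabelDP mechanism $Q'$ such that*
$$\mathbb I_{Q'}\succeq\frac{c_\varepsilon(1-\delta)}{1+\delta/(v_{\min}\gamma^2)}\ \mathbb I_Q .$$
*The factor exceeds $1/50$ when $\varepsilon\le1$ and $\delta\le v_{\min}\varepsilon^2/10$.*

The denominator is necessary. For $n=1$, the four-output mechanism has exactly $1+\delta/(v_1\gamma^2)$ times the information of the best pure mechanism.

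**Theorem 4.7** (Rényi and Gaussian LabelDP). *For every $(2,\mu^2)$-Rényi LabelDP mechanism $Q$, some $\mu$-Gaussian LabelDP mechanism of the form $B^\top Y+N(0,I)$ has information at least*
$$\frac{\mu^2}{e^{\mu^2}-1}\,\mathbb I_Q.$$
*If $\mu\le1$, some pure $\mu$-LabelDP mechanism has information at least $\mathbb I_Q/75$.*

The first factor tends to one as $\mu\to0$, uniformly over designs and dimensions.

**Theorem 4.8** (Multiclass labels). *Consider any finite label set and any model satisfying Assumption 4.1. Let $P_{\min}=\min_{i,y}P_i(y)$ and $\kappa=1+2\delta/(P_{\min}\gamma^2)$. Every $(\varepsilon,\delta)$-LabelDP mechanism satisfies*
$$\mathbb I_Q\preceq(4\kappa+1)\,\mathbb J(b)$$
*for some encoding with $\|b_i(y)\|\le\gamma/2$. For every such encoding, the PR mechanism with $k=1$ and $L=1/5$ is $\varepsilon$-LabelDP and has information at least $c_\varepsilon\mathbb J(b)$.*

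For $\delta=0$ and $\varepsilon\le1$, the gap is at most 220, whatever the number of classes.

### 4.3. Inference with privacy

As with locally optimal designs, the PR mechanism is tuned to a parameter value. We remove this dependence with a pilot estimate, following the two-step approach of Steinberger (2024).

Consider $R$ independent sites. Each has design $X$, holds $n$ labels from the binary model at $\beta_*$, and releases one private message. We let $R\to\infty$ with $X$ and $\varepsilon$ fixed, and write $\mathbb J_*$ for $\mathbb J$ evaluated at $\beta_*$.

**Assumption 4.9.** The link $G$ is twice continuously differentiable. A pilot pair $(\tilde\beta,\tilde C)$, independent of the $R$ sites, satisfies $\tilde\beta-\beta_*=o_P(R^{-1/4})$ and $\tilde C\in\mathcal C(\gamma)$. For some $c_0>0$, we have $\mathbb J_*(\tilde C)\succeq c_0I$ with probability tending to one.

Any RR estimator with the parametric rate, computed from $R^{2/3}$ additional sites, is accurate enough to serve as $\tilde\beta$.

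Site $j$ runs the PR mechanism built at $(\tilde\beta,\tilde C)$, with $k=1$ and $L=1/5$, and releases $T_j$. Define
$$\widehat M=\frac1{2R}\sum_jT_jT_j^\top,\qquad\widehat\beta=\tilde\beta+(\lambda\widehat M)^{-1}\frac1R\sum_jT_j,\qquad\widehat{\mathbb I}=\frac{\lambda^2}2\widehat M .$$

**Theorem 4.10** (Asymptotic normality). *Under Assumption 4.9,*
$$\sqrt R\ \widehat{\mathbb I}^{1/2}(\widehat\beta-\beta_*)\xrightarrow{d}N(0,I_d),\qquad\widehat{\mathbb I}\succeq\{c_\varepsilon-o_P(1)\}\,\mathbb J_*(\tilde C).$$
*Conversely, suppose the sites send one message each, in turn, and every message is $\varepsilon$-LabelDP given the earlier ones. Then the transcript has information at most $R\,\mathbb J_*(C)$ for some $C\in\mathcal C(\gamma)$.*

**Corollary 4.11.** *Under Assumption 4.9, for each coordinate $l$ and each $z>0$, the interval*
$$\widehat\beta_l\pm z\big\{(\widehat{\mathbb I}^{-1})_{ll}/R\big\}^{1/2}$$
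*covers $\beta_{*l}$ with probability tending to $\mathbb P(|N(0,1)|\le z)$.*

## 5. Comparison with randomized response

### 5.1. Efficiency

Return to one binary sample, and suppose $\mathbb I_{\rm NP}\succ0$. Define the best average efficiency
$$e^*=\sup_{Q\ \varepsilon\text{-LabelDP}}\frac1d\operatorname{tr}(\mathbb I_{\rm NP}^{-1}\mathbb I_Q).$$
Let $\Pi$ be the orthogonal projection onto the column space of $V^{-1/2}DX$, and let $\ell_i=\Pi_{ii}$ be the leverages. Put $h_{\max}=\max_i\ell_i/v_i$ and $\bar h=d/\sum_iv_i$.

**Corollary 5.1.** *Let $\varepsilon\le1$.*

(i) *We have*
$$\frac1{44}\,\frac{\gamma^2}{\gamma^2+h_{\max}}\ \le\ e^*\ \le\ \frac{\gamma^2}{\gamma^2+\bar h}.$$
*One mechanism retains the fraction of $\mathbb I_{\rm NP}$ on the left in every direction.*

(ii) *Along any sequence of problems, in which $n$, $d$, $X$, $G$, $\beta$, and $\varepsilon\le1$ may all vary, $e^*\to1$ if and only if*
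$$\frac1d\sum_i\ell_i\,\mathbf 1\{\ell_i>\tau\gamma^2v_i\}\to0\qquad\text{for every }\tau>0 .$$

Call a design *balanced* if the $v_i$ are bounded away from zero and $\max_i\ell_i=O(d/n)$. For such designs, $e^*\asymp\min(1,n\varepsilon^2/d)$, and $e^*\to1$ exactly when $n\varepsilon^2/d\to\infty$. Neither statement has a logarithmic factor.

In contrast, $v_i\le1/4$ gives $\mathbb J(\gamma^2I)\preceq\tanh^2(\varepsilon/2)\,\mathbb I_{\rm NP}$. On balanced designs, the optimal trace therefore exceeds that of the best RR matrix by a factor of order at least $\min(n/d,\varepsilon^{-2})$.

### 5.2. The exact optimum

**Proposition 5.2.** *Let $H=\max_{\|u\|=1}\|DXu\|_1^2$. Then*
$$\varepsilon^2\big\{1-\varepsilon(1+\sqrt n/2)\big\}_+^2\,H\ \le\ \sup_{Q\ \varepsilon\text{-LabelDP}}\operatorname{tr}\mathbb I_Q\ \le\ (e^\varepsilon-1)^2H .$$
*In particular, the optimal trace is $(1+o(1))\varepsilon^2H$ when $n\varepsilon^2\to0$.*

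For the logistic link at $\beta=0$, we have $D=I/4$. Briët et al. (2017, Theorem 1.3) proved that approximating $\max_{\|u\|=1}\|Xu\|_1$ within any constant factor above $\sqrt{2/\pi}$ is NP-hard. Take $\varepsilon$ to be a small multiple of $1/n$. It follows that approximating the optimal trace within any constant factor above $2/\pi$ is NP-hard. Unless $\mathrm P=\mathrm{NP}$, every polynomial-time formula for the optimum must therefore lose a constant factor.

## 6. Conclusion

For $\varepsilon\le1$, the region $\mathcal C(\gamma)$ describes the Fisher information available under LabelDP up to a universal constant, and plant-and-resample attains it with pure privacy.

Several limitations remain. The mechanism needs a party that holds the labels of a sample or site, whereas RR can be run by each respondent. Its information guarantee holds at the parameter where it is built, and our inference result uses many sites and a pilot. We have not shown that the posterior draw can be made in polynomial time. We do not know the best constant in Theorem 4.4. Finally, when $\delta$ is much larger than $v_{\min}\varepsilon^2$, the upper bound of Theorem 4.6 remains valid, but we have no matching mechanism for general designs.

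## Appendix

We use the matrix Cauchy–Schwarz inequality. If $U$ and $W$ are square-integrable random vectors and $N\succeq\mathbb E[WW^\top]$ is positive definite, then
$$\mathbb E[UU^\top]\succeq\mathbb E[UW^\top]\,N^{-1}\,\mathbb E[WU^\top]. \tag{A.1}$$

**Proof of Lemma 4.2.** Let $\Sigma=\mathbb E\operatorname{Cov}(Y\mid Z)$. By the law of total covariance, $\Sigma\preceq V$ and $\mathbb I_Q=F^\top(V-\Sigma)F$. Further conditioning reduces expected variance, so for every $w\in\mathbb R^n$ and every $i$,
$$w^\top\Sigma w\ \ge\ \mathbb E\operatorname{Var}(w^\top Y\mid Z,Y_{-i})\ \ge\ \frac{w_i^2}{v_i^{-1}+u_i}.$$
Thus $\Sigma$ is invertible. Taking $w$ to be column $i$ of $\Sigma^{-1}$ gives $(\Sigma^{-1})_{ii}\le v_i^{-1}+u_i$. The matrix $C=\Sigma^{-1}-V^{-1}$ is therefore positive semidefinite with $C_{ii}\le u_i$. By (1), $\mathbb I_Q=\mathbb J(C)$. $\square$

**Proof of Lemma 4.3.**

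*(i) Privacy.* Run Steps 1 and 2 on two neighbors, using the same $\xi$ and the same randomness at their common coordinates. The planted vectors differ in at most one coordinate. By (3), for all $y$, $y'$, and $\xi'$,
$$\frac{1+\sigma_i(y,\xi')}{1+\sigma_i(y',\xi')}\le1+\frac\eta{1-\eta}=e^{\varepsilon/(2k)}.$$
The unnormalized densities in Step 3 differ by at most this factor in either direction, and so do their integrals. The normalized densities hence differ by at most $e^{\varepsilon/k}$. Averaging over the coupling shows that $(\xi,\xi')$ is $(\varepsilon/k)$-LabelDP. Post-processing and composition over the $k$ rounds prove (i).

*(ii) Moments.* Given $\xi$, the pairs $(Y_i,\tilde Y_i)$ are independent, with
$$\mathbb P(Y_i=y,\tilde Y_i=\tilde y\mid\xi)=P_i^\xi(\tilde y)\,\big[\lambda\mathbf 1\{y=\tilde y\}+P_i(y)-\lambda P_i^\xi(y)\big].$$
The bracket sums to one over $y$. So $\tilde Y_i\sim P_i^\xi$ given $\xi$, and the bracket is the conditional law of $Y_i$ given $(\xi,\tilde Y)$. Since $\sum_yP_i(y)s_i(y)=0$,
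$$\mathbb E[S(Y)\mid\xi,\tilde Y]=\lambda\{S(\tilde Y)-m(\xi)\}. \tag{A.2}$$

Step 3 thus samples from the conditional law of $\xi$ given $\tilde Y$. It does so independently of $(\xi,Y)$ given $\tilde Y$. Hence $\xi$ and $\xi'$ are conditionally i.i.d., and
$$\mathbb E[T\mid\tilde Y]=0,\qquad\mathbb E[TT^\top]=2M,\qquad\mathbb E[m(\xi)T^\top]=-M .$$
Identity (A.2) is unchanged if we also condition on $\xi'$. Therefore
$$\mathbb E[S(Y)T^\top]=\lambda\,\mathbb E[S(\tilde Y)T^\top]-\lambda\,\mathbb E[m(\xi)T^\top]=\lambda M .$$

Let $U=\mathbb E[m(\xi)\mid\tilde Y]-m(\xi)$, so that $\mathbb E[UU^\top]=M$. We have $\mathbb E[T\mid Y,\xi,\tilde Y]=U$, and hence $\operatorname{Cov}(\mathbb E[T\mid Y])\preceq M$. The rounds are i.i.d. given $Y$, so their average $\bar T$ satisfies
$$\mathbb E[\bar T\bar T^\top]\preceq\frac{2M}k+\frac{k-1}kM=\frac{k+1}kM .$$
For any scalar $c$, expand the positive semidefinite matrix $\operatorname{Cov}(\mathbb E[S\mid\bar T]-c\bar T)$ to get
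$$\mathbb I_Q\succeq\Big(2c\lambda-c^2\,\frac{k+1}k\Big)M.$$
The choice $c=\lambda k/(k+1)$ proves (ii).

*(iii) Posterior variance.* This is the van Trees argument. The joint density of $(\xi,\tilde Y)$ is $\pi(\xi,\tilde y)=\phi(\xi)\prod_iP_i^\xi(\tilde y_i)$. With gradients taken in $\xi$, put
$$W=\nabla\log\pi(\xi,\tilde Y)=-\xi+\sum_i\frac{\nabla\sigma_i(\tilde Y_i,\xi)}{1+\sigma_i(\tilde Y_i,\xi)}.$$
Almost everywhere, $\nabla f_i(y,\xi)=t\,b_i(y)\,\mathbf 1\{|b_i(y)^\top\xi|<L\|b_i(y)\|\}$. For each fixed $y$, it follows that
$$\mathbb E\nabla f_i(y,\xi)=t\alpha\,b_i(y),\qquad\mathbb E[\nabla f_i(y,\xi)\nabla f_i(y,\xi)^\top]=t^2\alpha\,b_i(y)b_i(y)^\top .$$
Since $b_i$ is centered, we also have $\mathbb E\nabla\sigma_i(y,\xi)=t\alpha\,b_i(y)$.

The functions $m$ and $\sigma_i$ are bounded and Lipschitz in $\xi$. Integrating by parts for each $\tilde y$, and writing $\nabla m$ for the Jacobian of $m$, gives
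$$\mathbb E[UW^\top]=\mathbb E\nabla m(\xi)=t\alpha\,\Gamma .$$

Given $\xi$, the terms of the sum in $W$ are independent. Each has mean $\sum_yP_i(y)\nabla\sigma_i(y,\xi)=0$. Consequently,
$$\begin{aligned}\mathbb E[WW^\top]&=I+\sum_{i,y}P_i(y)\,\mathbb E\,\frac{\nabla\sigma_i(y,\xi)\nabla\sigma_i(y,\xi)^\top}{1+\sigma_i(y,\xi)}\\&\preceq I+\frac1{1-\eta}\sum_{i,y}P_i(y)\,\mathbb E[\nabla f_i(y,\xi)\nabla f_i(y,\xi)^\top]=I+\theta\Omega .\end{aligned}$$
The inequality uses (3) and the fact that centering under $P_i$ reduces a second-moment matrix. Now (A.1) gives
$$M\succeq t^2\alpha^2\,\Gamma(I+\theta\Omega)^{-1}\Gamma^\top=\alpha(1-\eta)\,\mathbb J(\sqrt\theta\,b).\qquad\square$$

**Proof of Theorem 4.4.**

(i) We allow $\delta\ge0$ for later use. Fix $i$ and condition on $Y_{-i}$. The channel from $Y_i$ to $Z$ is $(\varepsilon,\delta)$-private. If its densities are $q_0$ and $q_1$, and $q=p_iq_1+(1-p_i)q_0$, then the expected posterior variance of $Y_i$ is
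$$v_i\int\frac{q_0q_1}{q}. \tag{A.3}$$
For the four-output mechanism, the integral equals
$$\frac{(1-\delta)e^\varepsilon}{(p_ie^\varepsilon+1-p_i)\{p_i+(1-p_i)e^\varepsilon\}}=\frac{1-\delta}{1+v_i\gamma^2}.$$
Post-processing cannot reduce expected posterior variance. Lemma 2.2 therefore gives
$$\mathbb E\operatorname{Var}(Y_i\mid Z,Y_{-i})\ge\frac{1-\delta}{v_i^{-1}+\gamma^2}. \tag{A.4}$$
For $\delta=0$, apply Lemma 4.2 with $u_i=\gamma^2$.

(ii) Since $\eta^2/(1-\eta)=4\sinh^2(\varepsilon/(4k))$,
$$\theta=\frac{4\alpha\sinh^2(\varepsilon/(4k))}{L^2\gamma^2}. \tag{A.5}$$
For $k=1$ and $L=1/5$, we have $0.1585<\alpha<0.1586$, so $\theta=\alpha/\{4L^2\cosh^2(\varepsilon/4)\}<1$. Hence $\mathbb J(\sqrt\theta\,b)\succeq\theta\,\mathbb J(b)$. For every admissible encoding, Lemma 4.3 now gives
$$\mathbb I_Q\succeq\frac{\lambda^2}2M\succeq\frac{\alpha^2}{2L^2}\Big(\frac{\lambda\eta}\gamma\Big)^2\mathbb J(b)\succeq c_\varepsilon\,\mathbb J(b). \tag{A.6}$$
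The last step uses $\alpha^2/(2L^2)>0.314$ and $\gamma/(\lambda\eta)=2e^{\varepsilon/2}+1-e^{-\varepsilon/2}$.

(iii) For $\varepsilon\le1$, we have $\eta\le1/(2k)$. We can thus choose $k$ and $L$, depending only on $a$, so that $\frac k{k+1}\lambda^2\alpha(1-\eta)\ge a$. Since $\gamma^2\le1.1\varepsilon^2$, (A.5) gives $\theta\ge\theta_a:=\alpha/(5k^2L^2)$. Lemma 4.3 and the monotonicity of $\mathbb J$ finish the proof. $\square$

**Proof of Theorem 4.6.** Inequality (A.4) is the hypothesis of Lemma 4.2 with $u_i=(\gamma^2+\delta/v_i)/(1-\delta)$. This proves the first claim. Let $s=(1-\delta)/\{1+\delta/(v_{\min}\gamma^2)\}$. Then $sC\in\mathcal C(\gamma)$, and Theorem 4.4(ii) with (2) proves the second claim. In the stated range, $\delta\le1/40$ and $\delta/(v_{\min}\gamma^2)\le0.1$. Hence $c_\varepsilon s>0.023\cdot0.975/1.1>1/50$. $\square$

**Proof of Theorem 4.7.** Use the notation of (A.3). Both $\chi^2$ divergences between $q_0$ and $q_1$ are at most $\chi:=e^{\mu^2}-1$, so the two laws are mutually absolutely continuous.

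Put $\bar q=(1-p_i)q_1+p_iq_0$. The coefficients of the cubic form $\bar q^{\,2}q$ in $(q_0,q_1)$ sum to one. Those of $q_1^3$ and $q_0^3$ are $p_i(1-p_i)^2$ and $p_i^2(1-p_i)$, which sum to $v_i$. By Cauchy–Schwarz,
$$1=\Big(\int\bar q\Big)^2\le\int\frac{q_0q_1}q\int\frac{\bar q^{\,2}q}{q_0q_1}\le(1+v_i\chi)\int\frac{q_0q_1}q .$$
Lemma 4.2 gives $\mathbb I_Q=\mathbb J(C)$ with $C_{ii}\le\chi$.

Factor $(\mu^2/\chi)C=BB^\top$. The rows of $B$ have norm at most $\mu$, so $Z'=B^\top Y+N(0,I)$ is $\mu$-Gaussian LabelDP. Apply (A.1) with $U=\mathbb E[S\mid Z']$ and $W=Z'-B^\top p$. By (1) and (2), the information in $Z'$ is at least $\mathbb J(BB^\top)\succeq(\mu^2/\chi)\,\mathbb I_Q$.

Finally, take $\varepsilon=\mu\le1$. Then $BB^\top\in\mathcal C(\gamma)$, and Theorem 4.4(ii) gives the factor $c_\mu\mu^2/\chi\ge c_1/(e-1)>1/75$. $\square$

**Proof of Theorem 4.8.** The second claim is (A.6). For the first, we may assume $\mathbb I_Q\ne0$. Write $\mathbb E[S\mid Z]=KW$, where $K$ is a constant matrix and $W=W(Z)$ has mean zero and identity covariance. Then $\mathbb I_Q=KK^\top$.

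Consider the encoding $a_i(y)=\mathbb E[W\mid Y_i=y]$. Its matrix $\Gamma$ is $\mathbb E[SW^\top]=K$. Its matrix $\Omega$ satisfies $\Omega\preceq I$, because independence gives $\operatorname{Cov}\big(W-\sum_ia_i(Y_i)\big)=I-\Omega$.

Fix $i$ and $y$. Let $\rho(Z)$ be the density of the law of $Z$ given $Y_i=y$, relative to the law of $Z$. Then $\mathbb E\rho=1$ and $\rho\le1/P_{\min}$. Averaging Definition 2.1 over the labels shows that these two laws satisfy the $(\varepsilon,\delta)$ inequality in both directions. Thus $\mathbb E(\rho-e^\varepsilon)_+\le\delta$ and $\mathbb E(1-e^\varepsilon\rho)_+\le\delta$. Also,
$$(\rho-1)^2=\gamma^2\rho+(\rho-e^\varepsilon)(\rho-e^{-\varepsilon})\le\gamma^2\rho+\frac{(\rho-e^\varepsilon)_+}{P_{\min}}+(1-e^\varepsilon\rho)_+ .$$
Since $a_i(y)=\mathbb E[(\rho-1)W]$, Bessel's inequality gives $\|a_i(y)\|^2\le\mathbb E(\rho-1)^2\le\kappa\gamma^2$.

The encoding $b=a/(2\sqrt\kappa)$ therefore has $\|b_i(y)\|\le\gamma/2$, and
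$$\mathbb J(b)=K(4\kappa I+\Omega)^{-1}K^\top\succeq\frac{\mathbb I_Q}{4\kappa+1}.\qquad\square$$

**Proof of Theorem 4.10 and Corollary 4.11.** Condition on the pilot, and let $\Delta=\beta_*-\tilde\beta$. Let $M$ be the matrix of Lemma 4.3 at $(\tilde\beta,\tilde C)$. The map $\mathbb J$ is jointly continuous in $(\beta,C)$, and $\mathcal C(\gamma)$ is compact. So (A.6) and Assumption 4.9 give
$$\lambda^2M/2\succeq\{c_\varepsilon-o_P(1)\}\,\mathbb J_*(\tilde C). \tag{A.7}$$
With probability tending to one, $\|\Delta\|\le1$ and both $T$ and $M^{-1}$ are bounded by fixed constants.

With the mechanism held fixed, $\mathbb E_\beta T=\sum_y\mathbb P_\beta(Y=y)\,\mathbb E[T\mid Y=y]$. This finite sum has uniformly bounded first and second derivatives near $\beta_*$, and the same holds for $\mathbb E_\beta[TT^\top]$. Its derivative at $\tilde\beta$ is $\mathbb E_{\tilde\beta}[TS^\top]$. Lemma 4.3(ii) therefore yields
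$$\mathbb E_{\beta_*}T=\lambda M\Delta+O(\|\Delta\|^2),\qquad\mathbb E_{\beta_*}[TT^\top]=2M+O(\|\Delta\|).$$
Hence $\widehat M=M+O_P(\|\Delta\|+R^{-1/2})$. Together with (A.7), this proves the bound on $\widehat{\mathbb I}$. Since $\Delta=o_P(R^{-1/4})$,
$$\sqrt R(\widehat\beta-\beta_*)=(\lambda M)^{-1}R^{-1/2}\sum_j(T_j-\mathbb E_{\beta_*}T)+o_P(1).$$
Given the pilot, the summands are i.i.d. and uniformly bounded, and the leading term has covariance $(\lambda^2M/2)^{-1}+o_P(1)$. The Lindeberg central limit theorem, applied conditionally, and Slutsky's lemma give the normal limit and the coverage statement.

For the converse, the transcript is an $\varepsilon$-LabelDP mechanism on all $nR$ labels. Its likelihood is a product of factors, each involving the labels of one site. The sites are thus independent given the transcript, and the matrices $\Sigma$ and $C$ in the proof of Lemma 4.2 are block diagonal. Let $C_1,\dots,C_R\in\mathcal C(\gamma)$ be the blocks of $C$. By concavity, the information is
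$$\sum_j\mathbb J_*(C_j)\preceq R\,\mathbb J_*\Big(R^{-1}\sum_jC_j\Big).\qquad\square$$

**Proof of Corollary 5.1.** Put $\tilde X=V^{-1/2}DX$ and $A=V^{1/2}CV^{1/2}$. Then $C\in\mathcal C(\gamma)$ exactly when $A\succeq0$ and $A_{ii}\le\gamma^2v_i$. By (1),
$$\mathbb J(C)=\tilde X^\top A(I+A)^{-1}\tilde X,\qquad\operatorname{tr}\{\mathbb I_{\rm NP}^{-1}\mathbb J(C)\}=d-\operatorname{tr}\{\Pi(I+A)^{-1}\}.$$
For an index set $E$, let $I_E$ be the coordinate projection onto $E$, and let $\ell(E)=\sum_{i\in E}\ell_i$. The Frobenius inner product of $(I+A)^{-1/2}\Pi$ and $(I+A)^{1/2}I_E\Pi$ is $\ell(E)$. The squared norm of the first matrix is $\operatorname{tr}\{\Pi(I+A)^{-1}\}$. That of the second is at most $\ell(E)+\sum_{i\in E}A_{ii}$. Cauchy–Schwarz and Theorem 4.4(i) give
$$\ell(E)^2\le d(1-e^*)\Big\{\ell(E)+\gamma^2\sum_{i\in E}v_i\Big\}. \tag{A.8}$$

(i) Taking $E=\{1,\dots,n\}$ in (A.8) gives the upper bound. For the lower bound, $A=(\gamma^2/h_{\max})\Pi$ is feasible and has $\mathbb J(C)=\frac{\gamma^2}{\gamma^2+h_{\max}}\mathbb I_{\rm NP}$. Apply Theorem 4.4(ii).

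(ii) Let $E=\{i:\ell_i>\tau\gamma^2v_i\}$. Then (A.8) gives $\ell(E)/d\le(1-e^*)(1+1/\tau)$, which proves necessity.

For sufficiency, take the feasible matrix $A=\tau^{-1}I_{E^c}\Pi I_{E^c}$. Write $\Pi=OO^\top$ with $O^\top O=I_d$, and put $N=O^\top I_{E^c}O$ and $s=\theta_a/\tau$. Then
$$O^\top\theta_aA(I+\theta_aA)^{-1}O=sN^2(I+sN)^{-1}\succeq N-s^{-1}I .$$
Since $\operatorname{tr}N=d-\ell(E)$, Theorem 4.4(iii) gives
$$e^*\ge a\{1-\ell(E)/d-\tau/\theta_a\}.$$
Pass to the limit along the sequence, then let $\tau\to0$, and finally let $a\to1$. $\square$

**Proof of Proposition 5.2.** By duality, $H=\max_{w\in[-1,1]^n}\|X^\top Dw\|^2$.

For the upper bound, let $q_{i,y}$ be the density of $Z$ given $Y_i=y$. Then $\mathbb E[S\mid Z]=X^\top Dw$, where
$$w_i=\frac{q_{i,1}(Z)-q_{i,0}(Z)}{p_iq_{i,1}(Z)+(1-p_i)q_{i,0}(Z)}.$$
The two densities are within a factor $e^\varepsilon$ of each other, so $|w_i|\le e^\varepsilon-1$. Hence $\operatorname{tr}\mathbb I_Q\le(e^\varepsilon-1)^2H$.

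For the lower bound, let $u$ attain the maximum that defines $H$, and let $\zeta_i\in\{\pm1\}$ be the sign of $(DXu)_i$. Put $W=\sum_i\zeta_i(Y_i-p_i)$. Add Laplace noise of scale $1/\varepsilon$ to $W$, and release the sign $Z$ of the result. This mechanism is $\varepsilon$-LabelDP. It has $\mathbb E[Z\mid Y]=\Psi(W)$, where $\Psi'(w)=\varepsilon e^{-\varepsilon|w|}\ge\varepsilon(1-\varepsilon|w|)$.

Let $W_{-i}$ be $W$ without its $i$th term, so that $\mathbb E|W_{-i}|\le\sqrt n/2$. Then
$$\mathbb E[Z\,u^\top S]=\sum_i|(DXu)_i|\ \mathbb E\int_{-p_i}^{1-p_i}\Psi'(W_{-i}+\zeta_is)\,ds\ \ge\ \varepsilon\big\{1-\varepsilon(1+\sqrt n/2)\big\}\sqrt H .$$
Since $Z^2=1$, (A.1) gives $\operatorname{tr}\mathbb I_Q\ge u^\top\mathbb I_Qu\ge(\mathbb E[Z\,u^\top S])^2$. $\square$
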